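# WHEN DOES ITERATED SMOOTHING STOP? TIGHT WORST-CASE BOUNDS FOR THE DUALITY GAP TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated smoothing is an accelerated gradient method whose smoothness parameter decays like $1/k^2$. It stops when the duality gap falls below $\epsilon$, but its original analysis concerns only the primal objective. We determine how long this test takes to succeed for max-type problems over compact convex sets. In general the gap is $\mathcal O(1/\log k)$, and this order is tight. If the minimizer is unique and sharp, the worst-case number of iterations is $\Theta(\epsilon^{-3/4})$, where the lower bound lets the dimension grow with $1/\epsilon$. On the same sharp problems, restart needs only $\mathcal O(\epsilon^{-1/2})$ iterations. Iterated smoothing matches this if its dual iterates are averaged twice, and a modified restart method needs $\mathcal O(\log(1/\epsilon))$ iterations when the sharpness constant is known. No growth condition is imposed on the dual problem.

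***Index Terms*—** convex optimization, smoothing techniques, duality gap, sharp minimum, restart.

## 1. INTRODUCTION

Nesterov's smoothing technique reaches a duality gap $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations [1]. Jensen, Østergaard and Jensen [2] proposed to shrink the smoothness parameter like $1/k^2$ within a single run of an accelerated method [3]. They proved that the best primal error is $\mathcal O(1/\log k)$. Their simulations measure a different quantity, the number of iterations until the duality gap is below $\epsilon$. For total variation denoising this number grew roughly like $\epsilon^{-1/2}$, and in both of their examples it was smaller than for restart. Their analysis does not show that the test ever succeeds.

Later variable smoothing methods use a parameter of order $1/k$ and obtain the rates $\mathcal O(\log k/k)$ [4] and $\mathcal O(1/k)$ [5]. Faster rates for the gap are known under strong convexity [6, 7], and under joint primal–dual error bounds such as those of matrix games and linear programs [8, 9]. If only the primal problem is sharp, restart schemes converge linearly [10, 11]. Those guarantees concern the primal error, which is unobservable without the optimal value. For this class we know of no earlier bound on the gap that improves on $\mathcal O(1/\epsilon)$ iterations.

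In this paper we ask when the algorithm of [2] stops. We show that it always does, after $\exp(\Theta(1/\epsilon))$ iterations in the worst case. For a unique sharp minimizer we obtain the following iteration counts.

| Method | Iterations to reach gap $\epsilon$ |
|---|---|
| Iterated smoothing | $\Theta(\epsilon^{-3/4})$ in the worst case |
| Iterated smoothing with a second dual average | $\mathcal O(\epsilon^{-1/2})$ |
| Restart | $\mathcal O(\epsilon^{-1/2})$ |
| Restart with dual correction, sharpness constant known | $\mathcal O(\log(1/\epsilon))$ |

The first line is the main result. Its upper bound comes from testing each step against an average of *future* iterates. Its lower bound is attained when the objective is the Euclidean norm, given in a redundant max-type form.

## 2. SMOOTHING AND THE DUALITY GAP

Let $Q_{\rm p},Q_{\rm d}$ be compact convex subsets of Euclidean spaces, and let $A\ne0$. We minimize $f$ over $Q_{\rm p}$ and maximize $g$ over $Q_{\rm d}$, where

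$$f(x)=\max_{u\in Q_{\rm d}}\langle u,Ax\rangle,\qquad g(u)=\min_{x\in Q_{\rm p}}\langle u,Ax\rangle .$$

Let $x^*$ be a minimizer and $f^*=f(x^*)$. We call the problem *sharp* if, for some $\sigma>0$,

$$f(x)-f^*\ge\sigma\|x-x^*\|,\qquad x\in Q_{\rm p}. \tag{1}$$

This holds, for example, when both sets are polytopes and the minimizer is unique.

Let $d\ge0$ be continuous and 1-strongly convex on $Q_{\rm d}$, with maximum $\Delta>0$. The function

$$f_\mu(x)=\max_{u\in Q_{\rm d}}\{\langle u,Ax\rangle-\mu d(u)\}$$

satisfies $f_\mu\le f\le f_\mu+\mu\Delta$ and has a $\|A\|^2/\mu$-Lipschitz gradient [1]. The algorithm of [2] is given below. We read its dual update as a running average and treat $\alpha>0$ as a fixed parameter.

> **Algorithm: Smooth** [2]
>
> Given $x_0=z_0\in Q_{\rm p}$, repeat for $k=0,1,\dots$
>
> $\theta_k=\frac2{k+2},\quad \mu_k=\alpha\theta_k^2,\quad y_k=(1-\theta_k)x_k+\theta_kz_k$
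>
> $u_k=\operatorname{argmax}_{u\in Q_{\rm d}}\{\langle u,Ay_k\rangle-\mu_kd(u)\}$
>
> $\bar u_k=(1-\theta_k)\bar u_{k-1}+\theta_ku_k$
>
> **if** $G_k:=f(x_k)-g(\bar u_k)\le\epsilon$ **then break**
>
> $z_{k+1}=P_{Q_{\rm p}}\big(z_k-\alpha\theta_k\|A\|^{-2}A^Tu_k\big)$
>
> $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$

Here $P_{Q_{\rm p}}$ is the projection. In the analysis we let the iteration continue indefinitely. With $t_k=k(k+1)/2$,

$$t_kx_k=\sum_{j=1}^kjz_j,\qquad t_{k+1}\bar u_k=\sum_{j=0}^k(j+1)u_j. \tag{2}$$

In Secs. 3 and 4, constants denoted by $C$ or $\mathcal O(\cdot)$ depend only on $\alpha$, $\|A\|$, $\Delta$, $D=\operatorname{diam}Q_{\rm p}$, $M=\max_{Q_{\rm d}}\|u\|$ and, where they occur, $\sigma$ and the restart factor $\gamma$. They do not depend on the dimension.

## 3. RESTART

We begin with the methods against which **Smooth** will be compared. Assume (1) throughout this section.

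Apply $m$ iterations of the scheme [1, (3.11)] to $f_\mu+\langle s,\cdot\rangle$, with prox-function $\frac12\|\cdot-\bar x\|^2$, $\bar x\in Q_{\rm p}$. Let $\ell$ be the weighted average of the linearizations of $f_\mu$, and let $u\in Q_{\rm d}$ be the same average of the dual maximizers. Then $\ell(w)\le\min\{f_\mu(w),\langle u,Aw\rangle\}$. By [1, Theorem 2], the output $y$ satisfies

$$f_\mu(y)+\langle s,y\rangle\le\min_{w\in Q_{\rm p}}\Big\{\ell(w)+\langle s,w\rangle+\frac\kappa2\|w-\bar x\|^2\Big\},\qquad \kappa=\frac{4\|A\|^2}{\mu m(m+1)}.$$

The scheme also computes the minimizer $z$ of the right-hand side. By strong convexity, for all $w\in Q_{\rm p}$,

$$f_\mu(y)+\langle s,y-w\rangle\le\ell(w)+\frac\kappa2\big(\|w-\bar x\|^2-\|w-z\|^2\big). \tag{3}$$

Suppose that $\|s\|\le\sigma/2$ and $f(\bar x)-f^*\le\lambda\mu\Delta$. By (1), a minimizer $w^*$ of $f_\mu+\langle s,\cdot\rangle$ lies within $2\mu\Delta/\sigma$ of $x^*$. Taking $w=w^*$ in (3) gives $\|w^*-z\|\le\|w^*-\bar x\|$, so $\|z-\bar x\|\le2(\lambda+2)\mu\Delta/\sigma$. With $r=\kappa(z-\bar x)$ we obtain, for all $w\in Q_{\rm p}$,

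$$f(y)+\langle s,y-w\rangle\le\langle u,Aw\rangle+\mu\Delta+\langle r,w-\bar x\rangle,\qquad \|r\|\le\frac{8(\lambda+2)\|A\|^2\Delta}{\sigma m^2}. \tag{4}$$

Each stage of the algorithm **Restart** in [2] sets $\bar\epsilon=\max\{\text{current gap}/\gamma,\epsilon\}$, where $\gamma>1$. It then runs the scheme from the current point with $s=0$ and $\mu\Delta=\bar\epsilon/2$, until the gap is at most $\bar\epsilon$. By (4) with $\lambda=2\gamma$, the gap after $m$ iterations is at most $\bar\epsilon/2+C/m^2$. The tolerances decrease geometrically before the last stage, so the total is $\mathcal O(\epsilon^{-1/2})$ iterations.

If $\sigma$ is known, we can remove the residual $r$ by iterative refinement. Take $\lambda=4$ and $m=\lceil16\|A\|\sqrt\Delta/\sigma\rceil$, so that $\|r\|\le\sigma/4$.

The first phase is the usual halving argument [8, 10], started with $4\mu\Delta=\|A\|MD$. For $s=0$ and $w=x^*$, (4) gives $f(y)-f^*\le2\mu\Delta$. We may therefore replace $(\bar x,\mu)$ by $(y,\mu/2)$, and we repeat until $\mu\Delta\le\epsilon/8$. Then $f(\bar x)-f^*\le\epsilon/2$.

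In the second phase, keep $\bar x$ and $\mu$ fixed. Run the scheme with $s_0=0$ and $s_{i+1}=-2r_i$, obtaining dual points $u^{[i]}$ and residuals $r_i$. Since $f(y)+\langle s_i,y-x^*\rangle\ge f^*$, (4) gives

$$f^*\le\langle u^{[i]},Aw\rangle+2\mu\Delta+\langle s_i+r_i,w-x^*\rangle .$$

Moreover $\sum_{i=0}^n2^{-i}(s_i+r_i)=2^{-n}r_n$. The average $u$ of $u^{[0]},\dots,u^{[n]}$ with weights proportional to $2^{-i}$ thus satisfies $f^*-g(u)\le\epsilon/4+2^{-n}\sigma D/4$. We have proved the following.

**Theorem 1.** *Under (1), **Restart** stops within $\mathcal O(\epsilon^{-1/2})$ iterations. If $\sigma$ is known, the two-phase method reaches gap $\epsilon$ within $\mathcal O(\log(1/\epsilon))$ iterations.*

## 4. ITERATED SMOOTHING

Rescaling $x$, and $A$ inversely, changes neither $u_k$ nor $G_k$. We may therefore assume $\|A\|^2=\alpha$ in this section. Write

$$v_k=z_k-x_k,\quad \hat v_k=z_{k+1}-x_k,\quad e_k=x_k-x^*,\quad \delta_k=\|z_{k+1}-z_k\|^2 .$$

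Then $x_{k+1}=x_k+\theta_k\hat v_k$, $v_{k+1}=(1-\theta_k)\hat v_k$ and $\|\hat v_k-v_k\|=\sqrt{\delta_k}\le C\theta_k$.

### 4.1. One Iteration

The estimates below refine those of [3]. The smoothing error is cancelled as in [5, 6], and an extra squared term is retained as in [12, 13]. For $k\ge1$ define

$$\begin{aligned}
\psi_k(u)&=\langle u,Ax_k\rangle-\mu_{k-1}d(u)-f^*+2\alpha\Delta/t_k,\\
\Phi_k&=\psi_k(u_{k-1})+\tfrac12\delta_{k-1}.
\end{aligned}$$

We have $x_k-y_{k-1}=-\theta_{k-1}^2(A^Tu_{k-1}+n_k)$, where $n_k$ is an outward normal to $Q_{\rm p}$ at $z_k$. Strong concavity of the problem defining $u_{k-1}$ gives, for $u\in Q_{\rm d}$,

$$\psi_k(u)\le\psi_k(u_{k-1})+\langle A^T(u-u_{k-1}),x_k-y_{k-1}\rangle-\tfrac12\theta_{k-1}^2\|A^T(u-u_{k-1})\|^2 .$$

Completing the square, the right-hand side equals $\Phi_k-\frac12\theta_{k-1}^2\|A^Tu+n_k\|^2$. Since $z_k=P_{Q_{\rm p}}(z_k+\theta_kn_k)$ and the projection is nonexpansive, $\sqrt{\delta_k}\le\theta_k\|A^Tu_k+n_k\|$. Also $\mu_{k-1}\le2\alpha/t_k$. Hence

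$$\langle u,Ax_k\rangle-f^*\le\psi_k(u)\le\Phi_k,\qquad \psi_k(u_k)\le\Phi_k-\tfrac12\delta_k. \tag{5}$$

In particular $0\le f(x_k)-f^*\le\Phi_k$.

The point $z_{k+1}$ minimizes $\theta_k\langle u_k,Aw\rangle+\frac12\|w-z_k\|^2$ over $Q_{\rm p}$. Using $\mu_k\ge(1-\theta_k)\mu_{k-1}$ and $t_k=(1-\theta_k)t_{k+1}$, we get for all $w\in Q_{\rm p}$

$$\Phi_{k+1}\le(1-\theta_k)\psi_k(u_k)+\theta_k\big(\langle u_k,Aw\rangle-f^*\big)+\tfrac12\|w-z_k\|^2-\tfrac12\|w-z_{k+1}\|^2. \tag{6}$$

For $k=0$ this holds with the first term replaced by $2\alpha\Delta$, so $\Phi_1\le C$. Multiplying by $t_{k+1}$ and summing yields the dual estimate

$$\Phi_k+f^*-\langle\bar u_{k-1},Aw\rangle\le\frac{2\alpha\Delta}{t_k}+\sum_{j<k}\frac{j+1}{2t_k}\|w-z_j\|^2-\tfrac12\|w-z_k\|^2. \tag{7}$$

Next take $w=x_k-\nu e_k$ in (6), with $0\le\nu\le1$ and $k\ge1$. By (5), $\langle u_k,Aw\rangle-f^*\le(1-\nu)\psi_k(u_k)$. Since $1-\nu\theta_k\ge1/3$,

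$$\Phi_{k+1}+\tfrac16\delta_k+\tfrac12\|\hat v_k\|^2+\nu\langle\hat v_k,e_k\rangle\le(1-\nu\theta_k)\Phi_k+\tfrac12\|v_k\|^2+\nu\langle v_k,e_k\rangle. \tag{8}$$

Put $E_k=\Phi_k+\frac12\|v_k\|^2$. The case $\nu=0$ gives $\|\hat v_k\|^2\le2E_k$ and

$$E_{k+1}+\theta_k(1-\theta_k/2)\|\hat v_k\|^2+\tfrac16\delta_k\le E_k. \tag{9}$$

Thus $\sum\theta_k\|v_k\|^2\le C$. Summing (6) with $w=x^*$ gives $\sum\theta_k\Phi_k\le C$. As $E_k$ is nonincreasing,

$$E_k\le C/\log(k+1). \tag{10}$$

### 4.2. General Problems

Let $V_k$ be the variance of $z_0,\dots,z_{k-1}$ under the weights $(j+1)/t_k$. By (2), their mean is within $C/k$ of $x_k$. With $p_k=\|v_k\|^2$, the variance update and (7) become

$$V_{k+1}=V_k+\theta_k(p_k-V_k)+\mathcal O(k^{-2}), \tag{11}$$

$$E_k+f^*-\langle\bar u_{k-1},Aw\rangle\le\langle v_k,w-x_k\rangle+\tfrac12V_k+C/k. \tag{12}$$

By (10) and (11), $V_k\le C/\log(k+1)$. However, (12) is linear in $v_k$, so (10) only gives a gap of order $(\log k)^{-1/2}$. We improve this by showing that the current velocity is controlled by earlier ones.

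Fix $K\ge2$, and for $1\le k\le K$ put

$$S_k=p_K+\sum_{j=k}^{K-1}\theta_jp_j,\qquad \tau_k=3+\sum_{j=k}^{K-1}\theta_j .$$

Take $w=x_K$ in (12). By (5) and (9), the left-hand side is at least $E_k-\Phi_K\ge S_k-\frac12p_K-C/k$. Also

$$\langle v_k,x_K-x_k\rangle\le\tfrac12\sum_{j=k}^{K-1}\theta_j(p_k+p_j)+C/k.$$

Therefore

$$S_k\le(\tau_k-3)p_k+V_k+C/k. \tag{13}$$

Let $W_k=S_k/\tau_k+3V_k/\tau_k^2$. By (9) and (10), $S_k\le C/\log(k+1)$. Taylor expansion, (11), (13) and $\tau_k\ge3$ now give

$$W_{k+1}-W_k=\frac{\theta_k}{\tau_k^2}\Big[S_k-(\tau_k-3)p_k-\Big(3-\frac6{\tau_k}\Big)V_k\Big]+\mathcal O(k^{-2})\le\frac C{k^2}.$$

Hence $p_K\le3W_K\le3W_k+C/k$. For $k=\lceil\sqrt K\rceil$, the number $\tau_k$ is of order $\log K$, so $p_K\le C/\log^2K$. Maximizing (12) over $w$ and using (10) proves the next result.

**Theorem 2.** *For every problem in Sec. 2, **Smooth** satisfies $G_k\le C/\log(k+1)$ for all $k\ge1$. In particular it always stops.*

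### 4.3. Sharp Problems

Assume (1), so that $\|e_k\|\le\Phi_k/\sigma$.

*Step 1: a preliminary bound.* We use an energy with a cross term, as in [14]. Let $L_k=E_k+\frac23\langle v_k,e_k\rangle$, so that $L_k=E_k+\mathcal O(E_k^{3/2})$. From (8) with $\nu=2/3$,

$$\begin{aligned}
L_{k+1}&\le L_k-\tfrac23\theta_k\Phi_k-\tfrac13\theta_k\|\hat v_k\|^2-\tfrac16\|\hat v_k-v_k\|^2-\tfrac23\theta_k\langle\hat v_k,e_k\rangle\\
&\le L_k-\frac{2\theta_k}{3(1+2\theta_k)}E_k+C\theta_kE_k^{3/2}.
\end{aligned}$$

The second line minimizes the sum of the two squares over $\hat v_k$. By (10), $L_{k+1}\le(1-\frac58\theta_k)L_k$ for all $k\ge C$. Hence $E_k\le Ck^{-5/4}$.

Now let $\hat E_k=\Phi_k+\frac12\|\hat v_{k-1}\|^2\ge E_k$. Use (8) with $\nu=1$, together with $\langle v_k-\hat v_k,e_k\rangle\le\frac16\delta_k+\frac32\|e_k\|^2$ and $\|v_k\|^2\le(1-\theta_k)\|\hat v_{k-1}\|^2$. This gives

$$\hat E_{k+1}\le(1-\theta_k+Ck^{-5/4})\hat E_k,$$

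and so $E_k\le C/k^2$. Put $F_k=t_k\Phi_k$, $\eta_k=t_ke_k$ and $R_k=\|z_k-x^*\|^2$. With (9) we have

$$0\le F_k\le C,\qquad\|\eta_k\|\le C,\qquad R_k\le C/k^2,\qquad\sum_{j\ge k}\delta_j\le C/k^2. \tag{14}$$

Inserted in (7), these bounds only give $G_k=\mathcal O(1/k)$. The next two steps improve the bound on $R_k$ on average.

*Step 2: interpolation.* By (2), $\eta_{k+1}-\eta_k=(k+1)(z_{k+1}-x^*)$. Summation by parts gives

$$\begin{aligned}
\sum_{k=K}^{2K-1}(k+1)R_{k+1}&=\Big[\langle\eta_k,z_k-x^*\rangle\Big]_{k=K}^{2K}-\sum_{k=K}^{2K-1}\langle\eta_k,z_{k+1}-z_k\rangle\\
&\le\frac CK+C\Big(K\sum_{k=K}^{2K-1}\delta_k\Big)^{1/2}.
\end{aligned} \tag{15}$$

By (14), this is at most $CK^{-1/2}$.

*Step 3: comparison with future iterates.* For $2\le m\le k$, take

$$w=\frac{t_{k+m}x_{k+m}-t_kx_k}{t_{k+m}-t_k}.$$

By (2), $w$ is a convex combination of $z_{k+1},\dots,z_{k+m}$, so it is feasible. By (14), $\|w-x^*\|\le C/(km)$. Since $t_j\mu_{j-1}=2\alpha j/(j+1)$, the definition of $\psi$ and (5) give

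$$(t_{k+m}-t_k)\big(\langle u_k,Aw\rangle-f^*\big)\le F_{k+m}-t_k\psi_k(u_k)+Cm/k^2 .$$

Let $\rho_k=(k+1)/(t_{k+m}-t_k)\le1/m$. Multiply (6) by $t_{k+1}$, insert the last bound, and use (5):

$$\begin{aligned}
F_{k+1}\le{}&(1-\rho_k)F_k+\rho_kF_{k+m}-\tfrac14t_k\delta_k+\tfrac12t_{k+1}(R_k-R_{k+1})\\
&+t_{k+1}\langle w-x^*,z_{k+1}-z_k\rangle+C/k^2.
\end{aligned}$$

The inner product term is at most $\frac18t_k\delta_k+C/m^2$. Hence

$$\tfrac18t_k\delta_k\le F_k-F_{k+1}+\rho_k(F_{k+m}-F_k)+\tfrac12t_{k+1}(R_k-R_{k+1})+C/m^2. \tag{16}$$

Fix a smooth function $\chi\ge0$ that equals 1 on $[1,2]$ and vanishes outside $[1/2,4]$. For $2\le m\le K/2$, multiply (16) by $\chi_k=\chi(k/K)$ and sum over $k$. We have $m\rho_k=1-a_k$ with $a_k=(m-1)/(2k+m+1)$, so the coefficient of $F_j$ is

$$\Big(\chi_j-\chi_{j-1}-\frac{\chi_j-\chi_{j-m}}m\Big)+\frac{\chi_ja_j-\chi_{j-m}a_{j-m}}m .$$

The first part is $\mathcal O(m/K^2)$ by Taylor's theorem. So is the second, because $k\mapsto\chi_ka_k$, extended by zero, has derivative $\mathcal O(m/K^2)$. Only $\mathcal O(K)$ coefficients are nonzero, so the $F$ terms contribute $\mathcal O(m/K)$.

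The coefficient of $R_j$ is $\mathcal O(K)$ and vanishes outside $[K/2,4K+1]$. By Step 2, these terms contribute $\mathcal O(K^{-1/2})$. Therefore

$$K^2\sum_{k=K}^{2K-1}\delta_k\le C\Big(\frac mK+\frac1{\sqrt K}+\frac K{m^2}\Big).$$

Choose $m=\lceil K^{2/3}\rceil$ and return to (15). Enlarging $C$ to cover small $K$, we obtain

$$\sum_{k=K+1}^{2K}R_k\le CK^{-5/3}. \tag{17}$$

*Step 4: the gap.* Summing (17) over dyadic blocks shows that $\sum_j(j+1)R_j\le C$ and $\sum_j\sqrt{R_j}\le C$. Consequently

$$\sum_{j\le k}(j+1)(z_j-x^*)=\eta_k+\sum_{j\le k}(z_j-x^*)$$

is bounded. Expanding the squares in (7) around $x^*$ gives

$$f^*-\langle\bar u_k,Aw\rangle\le\langle w-x^*,z_{k+1}-x^*\rangle+C/t_{k+1},\qquad w\in Q_{\rm p}. \tag{18}$$

Thus $G_k\le D\sqrt{R_{k+1}}+C/k^2$. By (17), some $k\in[K,2K)$ has $R_{k+1}\le CK^{-8/3}$.

The linear term in (18) can also be averaged out. Add to the algorithm the line

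$$\tilde u_k=\frac k{k+3}\tilde u_{k-1}+\frac3{k+3}\bar u_k,$$

which averages the $\bar u_j$ with weights $t_{j+1}$. These weights have a sum of order $k^3$, whereas

$$\sum_{j=0}^kt_{j+1}(z_{j+1}-x^*)=\tfrac12\Big((k+2)\eta_{k+1}-\sum_{j=1}^k\eta_j\Big)=\mathcal O(k).$$

Averaging (18) therefore gives $f^*-g(\tilde u_k)\le C/k^2$.

**Theorem 3.** *Under (1), for every $K\ge1$,*

$$\min_{K\le k<2K}G_k\le CK^{-4/3}.$$

*Hence **Smooth** stops within $\mathcal O(\epsilon^{-3/4})$ iterations. Moreover $f(x_k)-g(\tilde u_k)\le C/k^2$ for all $k\ge1$, so a test using $\tilde u_k$ succeeds within $\mathcal O(\epsilon^{-1/2})$ iterations.*

## 5. WORST-CASE EXAMPLES

We give two families of problems indexed by a large horizon $K$. Both use $d(u)=\frac12\|u\|^2$, as do the simulations in [2].

### 5.1. A Linear Function

Let $A=1$, $Q_{\rm p}=[0,1]$, $x_0=1$ and $Q_{\rm d}=[-1,\beta]$, where $\beta=(2\alpha\sum_{j<K}\theta_j)^{-1}\le1$. Then $f(x)=\beta x$ and $z_{k+1}\ge z_k-\alpha\theta_k\beta$. For all $k\le K$ it follows that $x_k\ge1/2$ and $G_k\ge\beta/2$. Since $\beta$ has order $1/\log K$, Theorem 2 is tight in the worst case, and so is the order of the primal bound in [2].

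### 5.2. $\ell_2$-norm Minimization

We prescribe the iterates and then construct a problem that produces them, in the spirit of convex interpolation [15]. Take $\alpha=1/2$. Any other $\alpha$ is obtained by multiplying $Q_{\rm p}$ and $x_0$ by $2\alpha$. Here $C$ denotes absolute constants. We choose large constants $B$ and then $\Omega$, and finally take $K$ large.

*The iterates.* Let $h=K^{-1/3}$. Take unit vectors $\xi_{-1},\dots,\xi_{K+1}\in\mathbb R^{K+3}$ with

$$\langle\xi_j,\xi_k\rangle=e^{-h^2(j-k)^2/2}.$$

They are isometric to translates of a Gaussian in $L^2(\mathbb R)$ at spacing $h$. Their first differences have norm in $[h/2,h]$, and their second and third differences have norms at most $Ch^2$ and $Ch^3$. Set

$$z_k=\frac{\xi_k-\xi_{k-1}}k\quad(k\ge1),\qquad x_0=z_0=z_1,\qquad q_k=(k+2)(z_k-z_{k+1}).$$

Then $x_k=(\xi_k-\xi_0)/t_k$ for $k\ge1$, $x_{k+1}=y_k-\mu_kq_k$, and $\|q_k\|\le Ch\le1$.

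*The problem.* Append a coordinate equal to 1 to each primal vector. Let

$$Q_{\rm p}=\{(x,1):\|x\|\le1\},\qquad A(x,\tau)=(x,-\tau,0).$$

Let $Q_{\rm d}$ be the convex hull of the ball $\{(q,0,3\Omega):\|q\|\le1\}$ and the points $u_k=(q_k,c_k,\omega_k)$, $0\le k\le K$. Here

$$c_k=\sum_{i=k}^{K-1}\beta_i,\qquad\beta_i=\frac{Bh^3}{(i+2)^2}+\frac1{(i+2)^4},$$

and $\omega_k$ is defined below. For large $K$ we have $1/16\le c_0\le1/2$. Since $c_k\ge0$, the objective is $f(x,1)=\|x\|$, and (1) holds with $\sigma=1$.

The algorithm follows the prescribed iterates if each $u_k$ is the projection of $A(y_k,1)/\mu_k$ onto $Q_{\rm d}$. This means

$$\langle u-u_k,N_k\rangle\le0\quad\text{for all }u\in Q_{\rm d}, \tag{19}$$

where

$$N_k=(\zeta_k,-s_k,-\omega_k),\qquad\zeta_k=\frac{k+2}{k+1}(\xi_{k+1}-\xi_0),\qquad s_k=\tfrac12(k+2)^2+c_k.$$

A prime will denote a forward difference. Put $b_i=\xi_{i+1}-2\xi_i+\xi_{i-1}$. We have $q_0=0$ and $q_i+b_i=2z_i-z_{i+1}$ for $i\ge1$. Hence

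$$\|b_i'\|\le Ch^3,\qquad\|q_i'+b_i'\|\le C\Big(\frac{h^2}{i+2}+\frac h{(i+2)^2}\Big). \tag{20}$$

Set $\omega_K=\Omega$ and define $\omega_i$ backwards by $\langle u_i',N_{i+1}\rangle=0$, that is,

$$\omega_{i+1}\omega_i'=\langle q_i',\zeta_{i+1}\rangle+\beta_is_{i+1}.$$

By (20), the right-hand side has modulus at most $C(i+2)^2\beta_i$. These bounds sum to at most $CB$. For large $\Omega$, backward induction gives

$$\Omega/2\le\omega_i\le2\Omega,\qquad|\omega_i'|\le C(i+2)^2\beta_i/\Omega. \tag{21}$$

*Verification of (19).* We have $\|\zeta_k\|\le4$ and $c_ks_k\le CB$. For $u$ in the ball, the inner product in (19) is therefore at most $8+CB-\Omega^2/2<0$.

For $u=u_j$ with $j\ne k$, the definition of $\omega_i$ gives

$$\langle u_j-u_k,N_k\rangle=\operatorname{sgn}(j-k)\sum_i\langle u_i',N_k-N_{i+1}\rangle,$$

where $\min(j,k)\le i<\max(j,k)$. Put $l_i=|i+1-k|$ and $\Sigma=\sum_il_i(i+2)\beta_i$. We estimate the three coordinate blocks separately.

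Since $s_n'\ge n+2$, we have $|s_{i+1}-s_k|\ge l_i(i+2)/2$. The second block therefore contributes at most $-\Sigma/2$.

By (21) and $h^3\le2/(i+2)$,

$$|\omega_{i+1}-\omega_k|\le\frac C\Omega\Big(Bh^3l_i+\Big|\frac1{k+1}-\frac1{i+2}\Big|\Big)\le\frac{CBl_i}{\Omega(i+2)}.$$

The third block thus contributes at most $CB\Sigma/\Omega^2$.

For the first block, $\|\xi_{k+1}-\xi_0\|\le h(k+1)$ implies

$$\|\zeta_k-\zeta_{i+1}-(\xi_{k+1}-\xi_{i+2})\|\le2hl_i/(i+2).$$

Replace $q_i'$ by $-b_i'$ and $\zeta_k-\zeta_{i+1}$ by $\xi_{k+1}-\xi_{i+2}$. By (20), the error is at most

$$C\sum_il_i\Big(\frac{h^3}{i+2}+\frac{h^2}{(i+2)^2}\Big)\le C\sum_il_i\Big(\frac{h^3}{i+2}+\frac h{(i+2)^3}\Big)\le\frac{C\Sigma}B,$$

provided $h\le1/B$. To evaluate the remaining sum, note that $-\langle b_j,\xi_n\rangle=\varphi(j-n)$, where

$$\varphi(t)=h^2\int_{-1}^1(1-|s|)\,\Pi(h(t+s))\,ds,\qquad\Pi(\tau)=(1-\tau^2)e^{-\tau^2/2}.$$

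The sum is then

$$T=\varphi(j-k-1)-\varphi(-1)-(j-k)\big(\varphi(-1)-\varphi(-2)\big).$$

The function $\Pi$ is concave on $[-0.7,0.7]$, so $\varphi$ is concave on $|t|\le1/(2h)$ for small $h$. If $j-k-1$ lies in this interval, then $T\le0$.

Outside this interval, $\varphi(t)\le\varphi(-1)-h^2/10$ for small $h$, because $\Pi\le0.84$ on $|\tau|\ge0.4$. Also $|\varphi(-1)-\varphi(-2)|\le Ch^4$, because $\Pi'(0)=0$. In this case

$$T\le-h^2/10+Ch^4|j-k|\le Ch^6(j-k)^2\le C\Sigma/B.$$

The last step uses $\sum_il_i\ge(j-k)^2/4$ and $h^6\le2(i+2)\beta_i/B$.

Altogether,

$$\langle u_j-u_k,N_k\rangle\le\Big(-\frac12+\frac CB+\frac{CB}{\Omega^2}\Big)\Sigma\le0$$

for large $B$ and $\Omega$. This proves (19).

*The gap.* Let $\bar q_k$ and $\bar c_k$ be the first two blocks of $\bar u_k$. Then $g(\bar u_k)=-\|\bar q_k\|-\bar c_k$. By (2) and summation by parts,

$$\bar q_k=-2z_{k+1}+\frac2{t_{k+1}}\Big(\xi_k-\xi_0+\sum_{j=0}^kz_j\Big).$$

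The bracket has norm at most $2+h(2+\log K)\le3$. Hence $\|\bar q_k\|\ge h/(k+1)-6/t_{k+1}$, while $\bar c_k\ge1/(16t_{k+1})$. For all $k\le K$,

$$G_k\ge\frac{\|\bar q_k\|}{96}+\bar c_k\ge\frac h{96(k+1)}\ge\frac{K^{-4/3}}{192}.$$

**Theorem 4.** *Fix $\alpha>0$. For every large $K$ there are a problem satisfying (1), of dimension $\mathcal O(K)$, and a starting point such that **Smooth** has*

$$G_k\ge\frac{\alpha}{96}K^{-4/3}\qquad\text{for all }k\le K.$$

*The quantities $\|A\|,\sigma,\Delta,D,M$ do not depend on $K$. Together with Theorem 3, the worst-case complexity of **Smooth** on sharp problems is $\Theta(\epsilon^{-3/4})$.*

## 6. CONCLUSIONS

We showed that the stopping test of iterated smoothing always succeeds on compact domains, and we found its worst-case cost for general and for sharp problems. With a unique sharp minimizer, the primal error is below $\epsilon$ after $\mathcal O(\epsilon^{-1/2})$ iterations, but the test can take order $\epsilon^{-3/4}$. Restart is therefore better in the worst case on this class, and a second dual average brings iterated smoothing to the same bound. Our constants are not optimized. The imaging examples of [2] have curved constraints and need not satisfy (1), so these results do not contradict those simulations.
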